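# Nonlinear Equilibria of Fully Decentralized Control in Symmetric Networked Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for fully decentralized learning in linear networks usually confine each player to a linear gain. We remove this restriction for a symmetric linear system driven by isotropic white noise. Each player chooses a memoryless feedback of its own scalar state, of at most linear growth, to minimize a long-run average quadratic cost. We first show that cooperating players lose nothing by being linear: every nonlinear profile of finite cost is Pareto dominated by a linear one. Our main result is that selfish players behave differently. There are stable symmetric networks with a strict Nash equilibrium in smooth nonlinear policies at which every player pays an arbitrarily large multiple of its cost with all controllers switched off. Finally, if the diagonal of the state matrix is negative and dominates each row by a factor of 22, then the equilibrium is unique and linear for any number of players. In that case best-response learning converges to it geometrically from every stabilizing profile.

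## 1 Introduction

Large infrastructure networks are increasingly operated by devices that see one local measurement and tune their own controllers. These controllers need not be linear. In power systems, for instance, they may be neural networks acting on a local signal (Cui et al., 2023). It is therefore important to know which outcomes are possible when each device optimizes a whole feedback function for its own benefit.

Jiang et al. (2023) identified symmetry of the state matrix as a structure that makes this kind of game tractable. For players who choose scalar linear gains, they proved that a Nash equilibrium exists, and they conjectured that it is unique under strict diagonal dominance. Since the plant is linear and the costs are quadratic, the restriction to gains looks harmless. This paper asks whether it is.

For cooperating players, linear policies are known to be optimal under static or partially nested information (Radner, 1962; Ho and Chu, 1972). They can fail to be optimal otherwise (Witsenhausen, 1968), even among memoryless policies (Lipsa and Martins, 2011). See Lu and Li (2026) for recent work on when they remain optimal. The information in a symmetric network is not nested, because neighbors influence each other and share no measurements.

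For selfish players, the classical nonlinear equilibria of linear quadratic games occur in deterministic systems with a commonly observed state. They rely either on memory (Başar, 1974) or on multiple solutions of first-order Hamilton–Jacobi equations (Tsutsui and Mino, 1990; Bressan and Nguyen, 2018). Adding noise is the standard way to remove the first kind (Başar and Olsder, 1998). With noise and own-state feedback, Bardi and Priuli (2014) characterize affine equilibria, and Plank and Zhang (2026) prove that they can be learned. In both works the players' dynamics are decoupled.

We prove three results for the white-noise version of the game of Jiang et al. (2023), with time-invariant memoryless policies of at most linear growth.

- **Cooperation is linear** (Theorem 1). For any symmetric state matrix, every profile of finite cost can be replaced by linear gains without raising any player's cost. The team problem over nonlinear policies is thus a finite-dimensional convex program.
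- **Competition need not be** (Theorem 2). Some stable symmetric networks have a strict nonlinear equilibrium that is arbitrarily worse, for every player, than having no control. No linear equilibrium makes any player worse off than having no control.
- **Strong diagonal dominance excludes this** (Theorem 3). Under dominance by a factor of 22, the equilibrium is unique among all policies and best responses converge to it.

The equilibria of Theorem 2 are exact equilibria of finite networks. They use no memory and no common observation, and the noise is nondegenerate. They are sustained by phase coexistence. The network alternates between two collective phases, as in the Curie–Weiss model (Ellis and Newman, 1978). A single player hardly affects the others within a phase, but it changes the odds of the two phases by a factor of order one. Its best response is therefore nonlinear, and these nonlinear responses in turn create the two phases. To our knowledge this mechanism is new in linear quadratic games.

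Section 2 defines the game. Section 3 characterizes best responses and proves Theorem 1. Section 4 constructs the nonlinear equilibria, Section 5 treats uniqueness and learning, and Section 6 concludes.

## 2 Problem Setup

Consider $n$ players with scalar states and dynamics
$$dx=(Ax+u)\,dt+\sqrt2\,dW,\qquad u_i=-v_i(x_i),\tag{1}$$
where $W$ is a standard Brownian motion in $\mathbb R^n$. A *policy* $v_i$ is a Borel function with $|v_i(x)|\le C(1+|x|)$ for some $C$. Policies that agree almost everywhere are identified. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

**Assumption 1 (Symmetric stable network).** The matrix $L:=-A$ is symmetric and positive definite.

Let $g_i(x)$ be any positive multiple of $\exp(-\int_0^xv_i)$. By symmetry the drift in (1) is a gradient, so the closed loop has invariant density
$$\pi(x)\propto e^{-x^TLx/2}\prod_i g_i(x_i).\tag{2}$$
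A profile $v=(v_1,\dots,v_n)$ is *stabilizing* if (2) is integrable. In that case the long-run average cost of player $i$ is
$$J_i(v)=\tfrac12\,\mathbb E_\pi\big[x_i^2+\rho_i v_i(x_i)^2\big],\qquad \rho_i>0.$$
Otherwise we set $J_i=\infty$. A *Nash equilibrium* is a profile with finite costs at which no player can lower its cost by changing its own policy. It is *strict* if every such change raises that player's cost. We write $q_i=1/\rho_i$.

**Remark 1 (Linear gains).** For $v_i(x)=k_ix$ and $K=\mathrm{diag}(k_i)$, we have $J_i=\frac12(1+\rho_ik_i^2)[(K-A)^{-1}]_{ii}$. This is the cost in Jiang et al. (2023, Lemma 1). They derive it from a random initial state and note the white-noise interpretation. For nonlinear policies we use only the latter. The cost with no control is $J_i(0)=\frac12(L^{-1})_{ii}$.

We will use the score $z:=-\nabla\log\pi=Lx+v(x)$. If $\mathbb E_\pi|x|^2<\infty$, integration by parts in $x_j$ gives
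$$\mathbb E[z_j\mid x_{-j}]=0,\qquad \mathbb E[x_jz_j\mid x_{-j}]=1.\tag{3}$$

## 3 Best Responses and Linear Policies

### 3.1 Best Responses

An *environment* is a function
$$Z(x)=e^{-ax^2/2}\int e^{hx}\,\nu(dh),$$
where $\nu$ is a nonzero measure with $\int e^{ch^2}d\nu<\infty$ for some $c>0$. Put $w=-Z'/Z$. The logarithm of the integral is convex and grows at most quadratically. Hence $w'\le a$, and $w$ has linear growth.

In a stabilizing profile, the marginal density of $x_i$ is proportional to $Z_ig_i$, where
$$Z_i(x_i)=\int e^{-x^TLx/2}\prod_{j\ne i}g_j(x_j)\,dx_{-i}.$$
This is an environment with $a=L_{ii}$ and $h=-\sum_{j\ne i}L_{ij}x_j$. The moment condition follows from $\int Z_ig_i<\infty$ and $g_i(x)\ge ce^{-Cx^2}$. Since $Z_i$ does not depend on $v_i$, each player faces a one-dimensional problem. We solve it by the classical ground-state transform (Holland, 1977).

**Lemma 1 (Best response).** *Let $Z$ be an environment and $q>0$. The cost $\frac12\int(qx^2+v^2)f$, where $f=Zg/\int Zg$, has a unique minimizing policy $v$. Let $\lambda$ be the minimum. Then $\sqrt f$ is the ground state of*
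$$-4\frac{d^2}{dx^2}+U,\qquad U=w^2-2w'+qx^2,\tag{4}$$
*with eigenvalue $2\lambda$. The policy is smooth and satisfies*
$$v'=wv+\tfrac12v^2-\tfrac12qx^2+\lambda.\tag{5}$$
*It has the sign of $x-x_0$ for some $x_0$ with $qx_0^2<2\lambda$.*

**Proof.** For a policy of finite cost, $\Psi=\sqrt f$ satisfies $v\Psi=-(2\Psi'+w\Psi)$, and $x\Psi,\Psi'\in L^2$. Integrating by parts, twice its cost is
$$\|2\Psi'+w\Psi\|_2^2+q\|x\Psi\|_2^2=\int(4\Psi'^2+U\Psi^2).\tag{6}$$
We have $U\ge qx^2-2a$. A continuous potential tending to infinity has a unique positive normalized ground state $\Psi$ (Reed and Simon, 1978, Chapter XIII), and it minimizes (6). Put $f=\Psi^2$ and $v=-2\Psi'/\Psi-w$. The eigenvalue equation is then (5).

It remains to check the sign and growth of $v$. The function $fv$ is integrable, and $(fv)'=f(\lambda-\frac12qx^2-\frac12v^2)$ is negative where $qx^2>2\lambda$. Hence $xv(x)>0$ where $qx^2\ge2\lambda$. Any zero of $v$ therefore has $v'=\lambda-\frac12qx^2>0$, so there is exactly one.

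If $v(x)\ge C(1+x)$ at some $x\ge0$, with $C$ large, then (5) gives $v'\ge v^2/4$ from there on, and $v$ blows up. The negative half-line is symmetric. Thus $v$ has linear growth. ∎

Let $\mathcal R(Z)$ be the function $g$ of the best response, normalized by $\max g=1$. By Lemma 1 it is positive and unimodal.

**Lemma 2 (Continuity).** *Let continuous potentials $U_k\ge cx^2-C$ converge locally uniformly to $U$. Then their ground-state eigenvalues converge to that of $U$. The ground states converge in $L^2((1+x^2)dx)$ and in $C^1_{\rm loc}$.*

**Proof.** Compactly supported test functions show that the upper limit of the eigenvalues is at most the eigenvalue of $U$. So $\Psi_k'$ and $x\Psi_k$ are bounded in $L^2$, and subsequences of $\Psi_k$ converge in $L^2$ and locally uniformly. The three terms
$$\int4\Psi_k'^2,\qquad\int(U_k-cx^2+C)\Psi_k^2,\qquad\int cx^2\Psi_k^2$$
are each lower semicontinuous. Hence every limit is the ground state of $U$, and each term converges. Convergence in $C^1_{\rm loc}$ follows from the eigenvalue equation. ∎

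In particular, suppose environments converge pointwise to an environment, and their constants $a$ converge. Their derivatives converge locally uniformly by Vitali's theorem. So the optimal costs converge, and the best responses and $\mathcal R(Z)$ converge locally uniformly.

### 3.2 Linear Equilibria and Cooperative Optimality

**Proposition 1 (Linear equilibria).** *There is a Nash equilibrium in linear policies. Every such equilibrium has positive gains and satisfies $J_i\le J_i(0)$ for all $i$.*

**Proof.** Against linear opponents, $w_i(x)=\sigma_ix$, where the Schur complement $\sigma_i=1/[(L+K)^{-1}]_{ii}-k_i$ does not depend on $k_i$. The ground state of (4) is Gaussian. Thus the best response among all policies is linear, with gain
$$k_i=\sqrt{\sigma_i^2+q_i}-\sigma_i>0.\tag{7}$$
If $K\succeq0$, then $\sigma_i\ge1/(L^{-1})_{ii}$. So (7) maps $\prod_i[0,\sqrt{q_i}]$ continuously into itself and has a fixed point. At any linear equilibrium, deviating to $v_i=0$ shows that $J_i\le1/(2\sigma_i)\le J_i(0)$. ∎

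**Theorem 1 (Linear policies dominate).** *Let $A$ be symmetric, not necessarily stable, and let $v$ be a profile with finite costs. There is a diagonal $K\succ A$ such that the second-moment matrix of $(x,u)$ under $u=-Kx$ is at most that under $v$, in the positive semidefinite order. In particular, no player's cost increases. Unless $v$ is linear, some player's cost strictly decreases.*

**Proof.** By (3), $\mathbb E[xz^T]=I$, and $K:=\mathbb E[v(x)z^T]$ is diagonal. Hence $F:=\mathbb E[zz^T]=L+K$. This matrix is positive definite because $\mathbb E[xz^T]$ is invertible. The residual $\xi=x-F^{-1}z$ satisfies $\mathbb E[\xi z^T]=0$, and
$$\begin{bmatrix}x\\u\end{bmatrix}=\begin{bmatrix}I\\-K\end{bmatrix}F^{-1}z+\begin{bmatrix}I\\L\end{bmatrix}\xi .$$
The two summands are orthogonal. The vector $F^{-1}z$ has second moment $(K-A)^{-1}$, so the first summand has the second moments of the linear closed loop. If no cost strictly decreases, then $\xi=0$. This means $z=Fx$, that is, $v(x)=Kx$. ∎

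**Remark 2 (The team problem).** It follows that minimizing $\sum_iJ_i$ over all profiles reduces to minimizing
$$\tfrac12\operatorname{tr}(K-A)^{-1}+\tfrac12\operatorname{tr}\big[\mathrm{diag}(\rho_i)\,K(K-A)^{-1}K\big]$$
over diagonal $K\succ A$. This is a sum of matrix-fractional functions and is convex (Boyd and Vandenberghe, 2004). The projection used in the proof is the one behind the Cramér–Rao inequality. A related optimality of linear forces, in a model without decentralization, appears in *Precision and cost of feedback cooling* (2025).

## 4 Nonlinear Nash Equilibria

Best responses to linear policies are linear, and nonlinear profiles are inefficient. Nevertheless, the following holds.

**Theorem 2 (Arbitrarily costly nonlinear equilibria).** *For every $C_*>0$ there are an integer $n$ and a symmetric negative definite $A\in\mathbb R^{n\times n}$ such that the game with $\rho_1=\dots=\rho_n=1$ has a strict Nash equilibrium $v$ with the following properties. Every $v_i$ is smooth, no $v_i$ is affine, and*
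$$J_i(v)>C_*\,J_i(0)\qquad\text{for every player } i.$$

The network has two populations. The first is held far from the origin, where its best response has a decreasing stretch that splits the network into two phases. The second pushes hard against a stiff coupling. Its members keep pushing because easing off would make their costlier phase more likely. A small part of that push holds the first population in place.

Section 4.1 reduces the existence of an exact equilibrium to three scalar equations. Section 4.2 analyzes the two populations, and Section 4.3 solves the equations.

We say that a function *has wells at* $y^0,y^1$ if both are critical points with positive definite Hessian and every global minimizer is one of them. We repeatedly use the following stability property.

**(W)** Suppose $V$ has wells at $y^0,y^1$ and $V_k\to V$ in $C^2_{\rm loc}$. Suppose also that the $V_k$ are uniformly coercive and have critical points $y_k^s\to y^s$, $s=0,1$. Then $V_k$ has wells at $y_k^0,y_k^1$ for large $k$.

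Indeed, the minimizers of $V_k$ approach those of $V$, and $V_k$ is strictly convex on fixed balls around $y^0$ and $y^1$.

### 4.1 From Two Phases to an Exact Equilibrium

Fix $a_m,q_m>0$ and rational $\alpha_m>0$ for $m=1,2$. Population $m$ has $\alpha_mN$ players, each with $\rho_i=1/q_m$. Let $m(i)$ be the population of player $i$, and set
$$L_{ij}=a_{m(i)}\delta_{ij}+\frac{B_{m(i)m(j)}}N,\qquad B\in\mathcal P:=\{B=B^T\in\mathbb R^{2\times2}:\ B+\mathrm{diag}(a_m/\alpha_m)\succ0\}.$$
The eigenvalues of $L$ are $a_1$, $a_2$, and those of the positive definite matrix with entries $a_m\delta_{ml}+\sqrt{\alpha_m\alpha_l}B_{ml}$. So Assumption 1 holds. Moreover, uniformly for $B$ in compact subsets of $\mathcal P$,
$$(L^{-1})_{ii}=1/a_{m(i)}+O(1/N).\tag{8}$$

Let $\mathcal G$ be the set of functions $0\le g\le1$ of total variation at most $2$, with the norm $\int|g|e^{-|x|}dx$. It contains every $\mathcal R(Z)$. It is convex, and it is compact by Helly's theorem. For a pair $g=(g_1,g_2)$ of nonzero elements of $\mathcal G$, define
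$$\Lambda_m(h)=\log\int e^{hx-a_mx^2/2}g_m(x)\,dx,\qquad \mathcal F(M)=\sum_m\alpha_m\Lambda_m^*(M_m/\alpha_m)+\tfrac12M^TBM,$$
where $*$ denotes the Legendre transform. Since $g_m\le1$, we have $\Lambda_m^*(x)\ge a_mx^2/2-C$. So $\mathcal F$ is coercive, uniformly in $g$ and locally uniformly in $B$.

Let $\pi^N$ be the law (2) when population $m$ uses $g_m$. Let $Z_m^N$ be the environment of a member of population $m$, and put $\bar M_m=N^{-1}\sum_{m(i)=m}x_i$.

**Lemma 3 (Large populations).** *Let $N\to\infty$, with $B^N\to B\in\mathcal P$ and $g^N\to g$, where $g_1,g_2\ne0$. Then $\bar M$ concentrates on the minimizers of $\mathcal F$. Suppose its law tends to $(1-P)\delta_{M^0}+P\delta_{M^1}$, and put $h^s=-BM^s$. Then, after normalization,*
$$Z_m^N(x)\to e^{-a_mx^2/2}\Big[(1-P)e^{h_m^0x-\Lambda_m(h_m^0)}+Pe^{h_m^1x-\Lambda_m(h_m^1)}\Big].\tag{9}$$

**Proof.** Integrating over a cube of fixed side shows that the normalizer of $\pi^N$ is at least $e^{-CN}$. Hence $\pi^N\le e^{CN}\mathcal N(0,L^{-1})$, and for all $R>0$,
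$$\pi^N(|\bar M|>R)\le e^{CN-cNR^2},\qquad \pi^N(|x_i|>RN)\le e^{CN-cN^2R^2}.\tag{10}$$

The law $\pi^N$ is a product measure tilted by $\exp(-N\bar M^TB^N\bar M/2)$. Under the product measure, $N^{-1}\log\mathbb E\,e^{Nh\cdot\bar M}$ tends to $\sum_m\alpha_m(\Lambda_m(h_m)-\Lambda_m(0))$, which is finite and smooth. By the Gärtner–Ellis theorem, $\bar M$ satisfies a large deviation principle whose rate is the Legendre transform of this limit. By Varadhan's lemma, the tilt adds $\frac12M^TBM$ to the rate (Dembo and Zeitouni, 1998, Theorems 2.3.6 and 4.3.1). Here (10) lets us restrict to a bounded set. This proves the first claim.

For a player $i$ in population $m$, let $H=-\sum_{j\ne i}L_{ij}x_j=-(B^N\bar M)_m+B^N_{mm}x_i/N$. Integrating $x_i$ out of $\pi^N$ shows that
$$Z_m^N(x)\propto e^{-L_{ii}x^2/2}\,\mathbb E_{\pi^N}\left[\frac{e^{Hx}}{\int e^{Hy-L_{ii}y^2/2}g_m^N(y)\,dy}\right].$$
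The denominator is at least $ce^{-C|H|}$ and tends to $e^{\Lambda_m(H)}$ locally uniformly. By (10), $H$ converges in law to $(1-P)\delta_{h_m^0}+P\delta_{h_m^1}$, and each of its exponential moments stays bounded. This gives (9). ∎

Now let $\theta$ range over a compact box $\Theta\subset\mathbb R^3$. Suppose we are given fields $h_m^0\ne h_m^1$ and weights $c_m^0,c_m^1>0$, all continuous in $\theta$. They define candidate environments and responses
$$Z_m^\theta(x)=e^{-a_mx^2/2}\big(c_m^0e^{h_m^0x}+c_m^1e^{h_m^1x}\big),\qquad g_m^\theta=\mathcal R(Z_m^\theta).$$
For a pair $(\theta,g)$ put
$$M_m^s=\alpha_m\Lambda_m'(h_m^s),\qquad P_m=\frac{c_m^1e^{\Lambda_m(h_m^1)}}{c_m^0e^{\Lambda_m(h_m^0)}+c_m^1e^{\Lambda_m(h_m^1)}},$$
and define $\mathcal E(\theta,g)\in\mathbb R^3$ by
$$\begin{aligned}
\mathcal E_1&=\sum_m\alpha_m\Big[\tfrac12(h_m^1-h_m^0)\big(\Lambda_m'(h_m^0)+\Lambda_m'(h_m^1)\big)-\Lambda_m(h_m^1)+\Lambda_m(h_m^0)\Big],\\
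\mathcal E_2&=M^0\cdot h^1-M^1\cdot h^0,\\
\mathcal E_3&=P_2-P_1 .
\end{aligned}$$
Note that $M^0\neq M^1$, since each $\Lambda_m$ is strictly convex.

If $M^0,M^1$ are linearly independent, a unique matrix maps $M^s$ to $-h^s$ for $s=0,1$. Let $B(\theta,g)$ be its symmetric part. The matrix is itself symmetric exactly when $\mathcal E_2=0$. In that case both $M^s$ are critical points of $\mathcal F$, with $\mathcal F(M^s)=\frac12h^s\cdot M^s-\sum_m\alpha_m\Lambda_m(h_m^s)$. Therefore
$$\mathcal F(M^1)-\mathcal F(M^0)=\mathcal E_1\qquad\text{when }\mathcal E_2=0.\tag{11}$$
So $\mathcal E=0$ says that the phases have equal free energy, the coupling is symmetric, and the two populations agree on the odds of the phases.

**Proposition 2 (Exact equilibria).** *Suppose that the following hold for $g=g^\theta$.*

- **(H1)** *For $l=1,2,3$, $\mathcal E_l$ is positive on one of the two faces of $\Theta$ orthogonal to the $l$th axis and negative on the other.*
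- **(H2)** *Wherever $\mathcal E=0$, the vectors $M^0,M^1$ are linearly independent, $B\in\mathcal P$, and $\mathcal F$ has wells at $M^0,M^1$.*

*Then there are $\theta^*\in\Theta$, a sequence $N\to\infty$, matrices $B^N$ converging in $\mathcal P$, and strict Nash equilibria of the corresponding networks whose normalized environments converge pointwise to $Z_1^{\theta^*}$ and $Z_2^{\theta^*}$.*

**Proof.** *Step 1: a neighborhood.* For $\delta>0$ define the compact sets
$$X=\{(\theta,g)\in\Theta\times\mathcal G^2:\|g-g^\theta\|\le\delta\},\qquad Y=\{(\theta,g)\in X:|\mathcal E|_\infty\le\delta\}.$$
We choose $\delta$ so small that:

(a) On $X$, both $g_m$ are nonzero. On the faces in (H1), $\mathcal E_l$ keeps its sign and $|\mathcal E_l|>\delta$.

(b) On $Y$, the vectors $M^0,M^1$ are independent and $B\in\mathcal P$. At points of $Y$ with $\mathcal E_2=0$, $\mathcal F$ has wells at $M^0,M^1$.

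Continuity gives (a). For (b), note that as $\delta\to0$, points of $Y$ accumulate only at pairs $(\theta,g^\theta)$ with $\mathcal E=0$. Along such a sequence, $\Lambda_m$ converges in $C^2_{\rm loc}$. The limiting $\Lambda_m'$ is a diffeomorphism of $\mathbb R$, because $g_m^\theta>0$. Thus $\mathcal F$ also converges in $C^2_{\rm loc}$, and (H2) and (W) apply.

Extend $B$ from $Y$ to a continuous map $X\to\mathcal P$. To do so, use Tietze's theorem and then project onto the convex hull of $B(Y)$.

*Step 2: a fixed point for each $N$.* Given $(\theta,\tilde g)\in\Theta\times\mathcal G^2$, truncate $\tilde g$ to
$$g=g^\theta+\min\Big\{1,\frac{\delta}{\|\tilde g-g^\theta\|}\Big\}(\tilde g-g^\theta),$$
so that $(\theta,g)\in X$. Form $\pi^N$ and $Z_m^N$ from $g$ and $B(\theta,g)$. Put
$$\chi^N=\mathbb E_{\pi^N}\min\Big\{1,\frac{|\bar M-M^0|}{|M^1-M^0|}\Big\},\qquad \mathcal E^N=\big(\mathcal E_1+\delta(P_1-\chi^N),\ \mathcal E_2,\ \mathcal E_3\big).$$
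By (a), there is a diagonal sign matrix $S$ such that $(S\mathcal E^N)_l$ is negative on the lower $l$th face and positive on the upper one. Let $\Pi_\Theta$ denote projection onto the box. The map
$$(\theta,\tilde g)\mapsto\Big(\Pi_\Theta(\theta-S\mathcal E^N),\ \mathcal R(Z_1^N),\ \mathcal R(Z_2^N)\Big)$$
sends the compact convex set $\Theta\times\mathcal G^2$ into itself. It is continuous by dominated convergence and Lemma 2. Schauder's theorem gives a fixed point $(\theta^N,\tilde g^N)$, with truncation $g^N$.

The signs on the faces force $\theta^N$ to be interior, so $\mathcal E^N=0$. Consequently $(\theta^N,g^N)\in Y$, and
$$\mathcal E_2=\mathcal E_3=0,\qquad \mathcal E_1=\delta(\chi^N-P_1).$$

*Step 3: the truncation is inactive.* Pass to a subsequence along which $(\theta^N,g^N)\to(\theta^*,g)\in Y$. Then $B^N:=B(\theta^N,g^N)$ converges in $\mathcal P$. By (b) and Lemma 3, along a further subsequence the law of $\bar M$ tends to $(1-P)\delta_{M^0}+P\delta_{M^1}$ for some $P\in[0,1]$. Hence $\chi^N\to P$, and at the limit
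$$\mathcal E_1=\delta(P-P_1),\qquad 0<P_1=P_2<1.$$
If $\mathcal E_1>0$, then $M^1$ is not a minimizer, by (11). So $P=0$, which gives $\mathcal E_1<0$. If $\mathcal E_1<0$, then likewise $P=1$, which gives $\mathcal E_1>0$. Therefore $\mathcal E_1=0$ and $P=P_1=P_2$.

By the definition of $P_m$, the limit in (9) is now a multiple of $Z_m^{\theta^*}$. Lemma 2 gives $\tilde g^N\to g^{\theta^*}$. For large $N$ the truncation thus does nothing, and $g_m^N=\mathcal R(Z_m^N)$. Every player then uses its unique best response to the others. ∎

### 4.2 The Two Populations

Let $\varphi$ be the standard normal density, and let $G$ be a standard normal variable. The first population has parameters
$$a_1=1,\quad q_1=\mu^2,\quad h_1^s=\mu^{-1}+s\varepsilon,\quad Z_1(x)=(1-p)\varphi(x-h_1^0)+p\varphi(x-h_1^1).\tag{12}$$
With $g_1=\mathcal R(Z_1)$, let $x^s=\Lambda_1'(h_1^s)$. Define $\beta$ and $b$ by $h_1^s=\beta x^s+b$ for $s=0,1$, and set
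$$\mathcal H(x)=\Lambda_1^*(x)-\tfrac12\beta x^2-bx.$$
This is the free energy of the population under a mutual attraction $\beta$ and a constant external force $b$. The key point of the next lemma is that two phases occur with $\beta<1$, that is, with a stable open loop.

**Lemma 4 (A population with two phases).** *There are $\varepsilon\in(0,1)$ and $0<p_-<p_+<1$ such that, for all small $\mu>0$ and all $p\in[p_-,p_+]$,*
$$0<\beta<1,\qquad b>0,\qquad x^1>x^0>\frac1{2\mu},$$
*and $\mathcal H$ has wells at $x^0,x^1$. Moreover, $\mathcal H(x^1)-\mathcal H(x^0)$ has opposite signs at $p_-$ and $p_+$.*

**Proof.** *Step 1: a limiting double well.* Put $Z_0(y)=(1-p)\varphi(y)+p\varphi(y-\varepsilon)$ and
$$\tau(y)=\frac1{Z_0(y)}\int_y^\infty(t-p\varepsilon)Z_0(t)\,dt=1+\frac{p(1-p)\varepsilon}{Z_0(y)}\int_{y-\varepsilon}^y\varphi .$$
Then $T(y):=\mathbb E\,\tau(y+G)=1+\varepsilon^2Q(\varepsilon y)$, where
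$$Q(Y)=p(1-p)\int_0^1e^{t(1-t)\varepsilon^2/2}\,\mathbb E\left[\frac{e^{t\tilde Y}}{1-p+pe^{\tilde Y}}\right]dt,\qquad \tilde Y=Y+\varepsilon G-\frac{\varepsilon^2}2.$$
The fraction and each of its derivatives in $(\tilde Y,p)$ are bounded, uniformly for $t\in[0,1]$ and $p$ in compact subsets of $(0,1)$. So $\tau$ and $T$ are bounded. Also, $Q$ and its $(Y,p)$-derivatives depend continuously on $(p,\varepsilon)$ in the supremum norm, including at $\varepsilon=0$.

At $\varepsilon=0$ we have $Q(Y)=\int_0^1\ell'(tY)\,dt$, where $\ell(Y)=pe^Y/(1-p+pe^Y)$. This logistic function satisfies
$$\ell'=\ell(1-\ell),\quad \ell''=\ell'(1-2\ell),\quad \ell'''=\ell'(1-6\ell'),\quad \ell''''=\ell''(1-12\ell').$$
Let $p_*=\frac12+\frac1{2\sqrt3}$, so that $p_*(1-p_*)=\frac16$. For $p=p_*$, the function $\ell''$ has its unique global minimum at $0$. The same is then true of $Q'(Y)=\int_0^1t\,\ell''(tY)\,dt$. Furthermore $Q'(0)<0=Q'(\pm\infty)$ and $Q'''(0)=-\ell''(0)/4>0$. As a function of $p$,
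$$Q''(0)=\tfrac13p(1-p)\big(1-6p(1-p)\big)\tag{13}$$
has a simple zero at $p_*$.

For $\varepsilon>0$ define
$$\gamma=\frac{T(0)-T(\varepsilon)}{\varepsilon},\qquad V(y)=\int_0^y\big(T(t)-T(0)+\gamma t\big)\,dt.$$
Then $V'(0)=V'(\varepsilon)=0$. If $\bar Q$ is the average of $Q'$ over $[0,\varepsilon^2]$, then $\gamma=-\varepsilon^3\bar Q$ and $V''(y)=\varepsilon^3(Q'(\varepsilon y)-\bar Q)$. Hence, for $(p,\varepsilon)$ near $(p_*,0)$:

- $\gamma>0$, so $V$ is coercive;
- $V''$ is strictly convex on an interval containing $[0,\varepsilon]$ and positive outside that interval.

Next, $V(\varepsilon)=-\frac12\int_0^\varepsilon y(\varepsilon-y)T''(y)\,dy$. So $-12\varepsilon^{-7}V(\varepsilon)$ converges to (13), in $C^1$ as a function of $p$. Fix $\varepsilon$ small. Then $p\mapsto V(\varepsilon)$ has a simple zero $p_\varepsilon$ near $p_*$.

At $p_\varepsilon$, Rolle's theorem gives a third zero of $V'$, and hence two zeros of $V''$, in $(0,\varepsilon)$. Thus $V''$ is negative between these two zeros and positive outside them. It follows that $V$ has wells at $0,\varepsilon$. By (W) this persists on a small interval $[p_-,p_+]$ around $p_\varepsilon$, and $V(\varepsilon)$ has opposite signs at its ends.

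*Step 2: the best response as $\mu\to0$.* The limits below also hold when $p$ varies along a convergent sequence, so they are uniform in $p$. Use the coordinate $y=x-1/\mu$, in which $Z_1=Z_0$ and $|w-y|\le1$. Write $v=\mu\hat v$ and $\lambda=\frac12+\mu\hat\lambda$. Equation (5) becomes
$$\hat v'=w\hat v+\tfrac12\mu\hat v^2-y-\tfrac12\mu y^2+\hat\lambda.\tag{14}$$

The potential $w^2-2w'+(1+\mu y)^2$ is at least $y^2/2-C$. It tends to $w^2-2w'+1$, whose ground state is $\sqrt{Z_0}$. By Lemma 2, the optimal density $f$ satisfies $\int yf\to p\varepsilon$. Dropping the control cost gives $\hat\lambda\ge\int yf$, and trying $v=0$ gives $\hat\lambda\le p\varepsilon+O(\mu)$. So $\hat\lambda\to p\varepsilon$. We may assume $|\hat\lambda|\le2$ and $\mu<1$.

We claim that
$$0<\hat v<2(1+\mu y)\quad\text{for }y\ge6,\qquad \mu y<\hat v<2\quad\text{for }y\le-6.\tag{15}$$
The four inequalities follow in turn.

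- Positivity for $y\ge6$ is the sign statement of Lemma 1.
- If $\hat v\ge2(1+\mu y)$ at some $y\ge6$, then (14) gives $\hat v'\ge(y/2-2)\hat v\ge\hat v$ from there on. This contradicts linear growth.
- If $\hat v\le\mu y$ at some $y\le-6$, then $\hat v'\ge|\hat v|+4$ there and at all points to the left. This also contradicts linear growth.
- Far to the left, $\hat v<0$. If $\hat v=2$ at some $y\le-6$, then $\hat v'\le y+4+2\mu<0$, so this level is never reached.

By (14) and (15), $\hat v$ stays bounded on compact sets as $\mu\to0$. Every limit is a bounded solution of $\hat v'=w\hat v-y+p\varepsilon$. The function $\tau$ is the only one, since the homogeneous solution $1/Z_0$ is unbounded. Thus $\hat v\to\tau$ locally uniformly. Also, $\phi(y)=\int_0^y\hat v$ satisfies $-C|y|\le\phi(y)\le C(|y|+y^2)$.

*Step 3: conclusion.* Up to an additive constant,
$$\Lambda_1(h)=\tfrac12h^2-\mu\Gamma(h-\mu^{-1}),\qquad \Gamma(y):=-\mu^{-1}\log\mathbb E\,e^{-\mu\phi(y+G)}.$$
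The bounds on $\phi$ give $\Gamma(y)\ge-C(1+|y|)$. Dominated convergence, with derivatives placed on the Gaussian kernel, gives $\Gamma'\to T$ in $C^1_{\rm loc}$.

Put $\gamma_\mu=(\Gamma'(0)-\Gamma'(\varepsilon))/\varepsilon$, which tends to $\gamma>0$. Then
$$x^s=h_1^s-\mu\Gamma'(s\varepsilon),\qquad 1/\beta=1+\mu\gamma_\mu,\qquad b/\beta=\gamma_\mu+\mu\Gamma'(0).$$
This proves the stated inequalities.

The function $\mathcal D(h)=(h-b)^2/(2\beta)-\Lambda_1(h)$ satisfies
$$\mu^{-1}\mathcal D'(h_1^0+y)=\Gamma'(y)-\Gamma'(0)+\gamma_\mu y.$$
So $\mu^{-1}(\mathcal D(h_1^0+\cdot)-\mathcal D(h_1^0))$ is uniformly coercive and tends to $V$ in $C^2_{\rm loc}$. By (W), $\mathcal D$ has wells at $h_1^0,h_1^1$. The difference of its values there has opposite signs at $p_\pm$.

Finally, $\mathcal H$ and $\mathcal D$ are the two partial minima of $\Lambda_1^*(x)-hx+(h-b)^2/(2\beta)$. Hence their minimizers correspond under $h=\beta x+b$, and $\mathcal H(x^s)=\mathcal D(h_1^s)$. The conditions $\mathcal H''(x^s)>0$ and $\mathcal D''(h_1^s)>0$ both say that $\beta\Lambda_1''(h_1^s)<1$. ∎

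The second population supplies the force $b$. Its parameters are
$$a_2=\eta^3,\quad q_2=1,\quad h_2^s=\eta^{-2}-s\zeta\eta,\quad Z_2(x)=e^{-a_2x^2/2}\big((1-r)e^{h_2^0x}+re^{h_2^1x}\big).\tag{16}$$
With $g_2=\mathcal R(Z_2)$, let $y^s=\Lambda_2'(h_2^s)$. Although the fields are large and positive, these means turn out to be negative.

**Lemma 5 (A population that pushes).** *Let $d=\zeta^2r(1-r)$, and let $\lambda$ be the optimal cost in the environment (16). As $\eta\to0$, uniformly for $(\zeta,r)$ in compact subsets of $(0,\infty)\times(0,1)$,*
$$P_2\to r,\qquad y^s\to-d,\qquad \frac{y^1-y^0}{\eta}\to-\zeta,\qquad 2\eta^4\lambda\to1 .$$

**Proof.** Let $\ell(x)=re^{-\zeta\eta x}/(1-r+re^{-\zeta\eta x})$. Then $(\ell-r)/\eta\to-\zeta r(1-r)x$ locally uniformly, and $|\ell-r|\le\zeta\eta|x|$. We have $w=-\eta^{-2}+\tilde w$ with $\tilde w=\eta^3x+\zeta\eta\ell$. The potential (4) therefore satisfies
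$$U-\eta^{-4}+\frac{2\zeta r}\eta=x^2-2\eta x-2\zeta\frac{\ell-r}\eta+\tilde w^2-2\tilde w'\ \longrightarrow\ x^2+2dx .$$
The expression is bounded below by $x^2/2-C$. By Lemma 2, $2\lambda=\eta^{-4}+O(\eta^{-1})$, and the optimal density $f$ tends to $\varphi(\cdot+d)$ in $L^1((1+x^2)dx)$. The remaining claims follow from the identities
$$P_2=\int\ell f,\qquad (1-P_2)y^0+P_2y^1=\int xf,\qquad y^1-y^0=\frac{\mathrm{Cov}_f(x,\ell)}{P_2(1-P_2)}.\qquad∎$$

### 4.3 Existence of the Nonlinear Equilibrium

**Proof of Theorem 2.** Fix $\varepsilon$ and $p_\pm$ as in Lemma 4. Fix $\mu$ small enough for that lemma and such that $1/(4\mu^2)>C_*$. Take $\alpha_1=1$ and $\alpha_2=\eta$, where $1/\eta$ is a large integer. Use the candidates (12) and (16), with
$$\theta=(p,\zeta,r)\in\Theta=[p_-,p_+]\times[\zeta_-,\zeta_+]\times[r_-,r_+].$$
The quantities $b(x^1-x^0)>0$ and $P_1\in(0,1)$ are continuous functions of $p$ alone. Choose $[\zeta_-,\zeta_+]\subset(0,\infty)$ and $[r_-,r_+]\subset(0,1)$ to contain their respective ranges in their interiors. All limits as $\eta\to0$ below are uniform in $\theta$.

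*Verification of (H1).* We have $M^s=(x^s,\eta y^s)$. The first term of $\mathcal E_1$ equals $\mathcal H(x^1)-\mathcal H(x^0)$. Since $\Lambda_2'$ is monotone, the second has absolute value at most $\eta|h_2^1-h_2^0|\,|y^1-y^0|$. Also,
$$\mathcal E_2=-b(x^1-x^0)+\frac{y^0-y^1}\eta-\zeta\eta^2y^0.$$
Lemma 5 therefore gives
$$\mathcal E\to\big(\mathcal H(x^1)-\mathcal H(x^0),\ \ \zeta-b(x^1-x^0),\ \ r-P_1\big).$$
By Lemma 4 and the choice of the box, (H1) holds for small $\eta$.

*Verification of (H2).* The vectors $M^0,M^1$ are independent, because $x^0y^1-x^1y^0\to d(x^1-x^0)>0$. At a zero of $\mathcal E$, the equations $BM^s=-h^s$ read
$$B_{11}x^s+\eta B_{12}y^s=-\beta x^s-b,\qquad B_{12}x^s+\eta B_{22}y^s=-h_2^s\qquad(s=0,1).$$
The first pair gives $B_{11}\to-\beta$ and $\eta B_{12}\to b/d$. The second then gives $\eta^3B_{22}\to1/d$. Hence
$$B_{22}>0,\qquad B_{12}^2/B_{22}\to0,\qquad 1+B_{11}-B_{12}^2/B_{22}\to1-\beta>0,$$
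so $B\in\mathcal P$.

We have $\partial_2^2\mathcal F\ge B_{22}>0$. Thus $\tilde{\mathcal F}(x)=\min_{M_2}\mathcal F(x,M_2)$ is smooth, with
$$\tilde{\mathcal F}''=(\Lambda_1^*)''+B_{11}-B_{12}^2/\partial_2^2\mathcal F .$$
It follows that $\sup_{\mathbb R}|\tilde{\mathcal F}''-\mathcal H''|\to0$. Both functions have critical points at $x^0$ and $x^1$, so up to a constant they differ by $o(1)(x-x^0)^2$. Since $\mathcal H(x)\ge\frac12(1-\beta)x^2-bx-C$, coercivity is uniform. By (W), $\tilde{\mathcal F}$ has wells at $x^0,x^1$. Hence $\mathcal F$ has wells at $M^0,M^1$.

*Costs.* Fix a small $\eta$ and apply Proposition 2. By Lemma 2, the equilibrium costs and policies converge, as $N\to\infty$, to the optimal ones for $Z_m^{\theta^*}$. We compare them with $J_i(0)$ using (8).

- In population 1, the limiting mean state lies between $x^0$ and $x^1$. So the limiting cost is at least $1/(8\mu^2)$, while $J_i(0)\to\frac12$.
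- In population 2, the limiting cost is at least $\eta^{-4}/4$, while $J_i(0)\to\eta^{-3}/2$.

If $1/(2\eta)>C_*$, both ratios exceed $C_*$ for large $N$ in the sequence.

*Nonlinearity.* If a limiting policy were affine, (5) would make $w$ rational. This is impossible, because $w-a_mx$ has different finite limits at $\pm\infty$. Locally uniform limits of affine functions are affine, so no equilibrium policy is affine for large $N$.

*Normalization.* Let $D=\mathrm{diag}(\rho_i^{1/4})$. Replace $L$ by $DLD$ and $v_i(x)$ by $D_{ii}v_i(D_{ii}x)$. By (2), this identifies the game with one in which every $\rho_i=1$ and the cost of player $i$ is divided by $D_{ii}^2$. Equilibria and cost ratios are unchanged. ∎

**Remark 3 (Scope).** By Proposition 1, the same factor $C_*$ separates this equilibrium from every linear equilibrium of the same network. It is a rest point of any learning rule under which players keep their unique best responses. Hence no such rule converges to a linear equilibrium from every stabilizing profile. We do not claim that the nonlinear equilibrium attracts nearby profiles, and the proof gives no bound on $n$.

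## 5 Uniqueness and Decentralized Learning via Best Responses

Consider the rule in which, at each stage $l$, all players switch to their best responses to the current profile $v^{(l)}$. This rule is fully decentralized. If $f_i$ is the stationary density of player $i$'s own state, then $w_i=-f_i'/f_i-v_i$, and the new policy follows from (4). We assume that each player knows its $f_i$ exactly.

**Theorem 3 (Uniqueness and global convergence).** *Let $A$ be symmetric with negative diagonal, and suppose that*
$$\sum_{j\ne i}|A_{ij}|\le\tfrac1{22}|A_{ii}|\qquad\text{for all }i.$$
*Then, for any $n$ and any positive $\rho_i$, the game has exactly one Nash equilibrium, and it is linear: $v_i(x)=k_ix$. From any stabilizing initial profile, best-response learning satisfies*
$$|v_i^{(l)}(x)-k_ix|\le C\,(0.97)^l\,(1+|x|),$$
*where $C$ depends on the game and the initial profile.*

The proof rests on a bound for best responses that holds for perturbations of any size.

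**Lemma 6 (Sensitivity).** *Let $\sigma,q,\delta>0$, $k=\sqrt{\sigma^2+q}-\sigma$, and $R\ge100/\sqrt{\sigma+k}$. If an environment satisfies $|w(x)-\sigma x|\le\delta(R+|x|)$ for all $x$, then its best response satisfies $|v(x)-kx|\le20\,\delta(R+|x|)$ for all $x$.*

**Proof.** Rescale $x$ so that $\sigma+k=1$. Then $R\ge100$, $0<k<1$, and $q=k(2-k)\ge k$. Put
$$\Delta(x)=\delta(R+|x|),\qquad \omega=w-\sigma x,\qquad r=v-kx,\qquad e=\lambda-k.$$
We have $|\omega|\le\Delta$ and $|\Delta'|\le\Delta/100$. Equation (5) becomes
$$r'=\tfrac12r^2+(x+\omega)r+kx\omega+e.$$

*The constant $e$.* For $\omega=0$, the minimum of (6) is $2k$, attained at $\Psi=\sqrt\varphi$. Using this test function and the triangle inequality gives $\sqrt{2\lambda}\le\sqrt{2k}+\Delta(2)$. If $\lambda\le k$, the true minimizer has $\|x\Psi\|_2^2\le2\lambda/q\le2$, and the same argument gives $\sqrt{2k}\le\sqrt{2\lambda}+\Delta(2)$. Since $\Delta(2)\le1.02\,\Delta(x)$, at every $x$ we have
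$$-\tfrac32\Delta\le e\le\tfrac32\Delta+\Delta^2 .$$

By the reflection $(x,w,v)\mapsto(-x,-w,-v)$, it suffices to bound $r$ for $x\ge0$.

*Upper bound.* Where $r\ge3\Delta$, we have $r'\ge r^2/6+(2x-\frac32)\Delta$. If this occurred at some $x\ge1$, then $r$ would stay above $3\Delta$ and blow up. So $r<3\Delta$ on $[1,\infty)$. Integrating back from $1$ gives $r\le\frac92\Delta(1)\le5\Delta$ on $[0,1]$. By reflection, we also get $r(0)\ge-5\Delta(0)$.

*Lower bound.* The function $y=-r$ satisfies $y'=y(x+\omega-y/2)-kx\omega-e$. We treat three regions.

1. Let $0\le x\le1$. Where $y\ge2\Delta(1)$, we have $y'\le xy+\frac52\Delta(1)$. Hence $y\le\frac{15}2\exp(\frac12)\Delta(1)<13\Delta$.

2. Let $1\le x\le8\Delta(x)$. This set is empty or an interval starting at $1$. Where $y=20\Delta$, we have $y'\le-20\Delta^2+8\Delta^2+12\Delta^2=0<20\Delta'$. Hence $y<20\Delta$.

3. Let $x\ge\max\{1,8\Delta(x)\}$. This set is empty or a half-line. Where $8\Delta\le y\le x$, we have
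$$y'\ge\tfrac38xy-\tfrac{21}8x\Delta\ge\tfrac3{64}xy>8\Delta'.$$
So once $y\ge8\Delta$, this persists. For large $x$, Lemma 1 gives $v>0$, and hence $y<x$. The displayed inequality would then force superlinear growth of $y$, a contradiction. Hence $y<8\Delta$. ∎

**Proof of Theorem 3.** Let $K$ be a linear equilibrium from Proposition 1, with slopes $\sigma_i>0$ as in (7). For a profile $v$, put $r_j(x)=v_j(x)-k_jx$ and
$$d_R(v)=\max_j\sup_x\frac{|r_j(x)|}{L_{jj}(R+|x|)}.$$
This is finite and nonincreasing in $R$. We consider only values of $R$ that exceed $100/\sqrt{\sigma_j+k_j}$ and $200/\sqrt{L_{jj}}$ for all $j$.

By Lemma 1, after one stage every $g_j$ is bounded and every $xv_j(x)$ is bounded below. Such profiles are stabilizing, and their conditional laws have Gaussian tails. Let $v$ be such a profile, and let $v^+$ be its successor. Call $R$ *good* for $v$ if
$$\mathbb E\big[|x_j|\bigm|x_i=y\big]\le|y|+R/100\qquad\text{for all }i\ne j\text{ and all }y.$$

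*A good $R$ gives contraction.* Fix $i$. Let $F=L+K$, let $e_i$ be the $i$th basis vector, and put $\psi=F^{-1}e_i/(F^{-1})_{ii}$. Then $\psi_i=1$ and $F\psi=(\sigma_i+k_i)e_i$. We have $z=Fx+r$ and $\mathbb E[z_i\mid x_i]=w_i+v_i$. Taking the conditional expectation of $\psi^Tz$ and using (3) gives
$$w_i(y)-\sigma_iy=\sum_{j\ne i}\psi_j\,\mathbb E[r_j(x_j)\mid x_i=y].$$

For $j\ne i$, the equation $(F\psi)_j=0$ gives $L_{jj}|\psi_j|\le\sum_{m\ne j}|L_{jm}||\psi_m|$. Summing over $j\neq i$ and using symmetry, the quantity $\Sigma=\sum_{j\ne i}L_{jj}|\psi_j|$ satisfies $\Sigma\le(L_{ii}+\Sigma)/22$. So $\Sigma\le L_{ii}/21$. If $R$ is good, we obtain
$$|w_i(y)-\sigma_iy|\le\tfrac{1.01}{21}\,L_{ii}\,d_R(v)\,(R+|y|).$$
Lemma 6 now yields
$$d_R(v^+)\le0.97\,d_R(v).\tag{17}$$

*Good values of $R$.* Given $i$ and $y$, let $S^2=\max_{j\ne i}\mathbb E[x_j^2\mid x_i=y]$, attained at $j$. We may assume $S>|y|$. Then (3) and the Cauchy–Schwarz inequality give
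$$\tfrac{21}{22}L_{jj}S^2+\mathbb E[x_jv_j(x_j)\mid x_i=y]\le1.\tag{18}$$
Since $xv_j(x)$ is bounded below, $S$ is bounded independently of $y$. So every sufficiently large $R$ is good for $v$.

Moreover, $R$ is good whenever $d_R(v)\le1/200$. In that case the expectation in (18) is at least $-L_{jj}(RS+S^2)/200$. If $S\ge R/100$, then (18) gives $0.4L_{jj}S^2\le1$, contradicting $R\ge200/\sqrt{L_{jj}}$.

*Conclusion.* At each stage, enlarge $R$ until it is good and apply (17). After finitely many stages, $d_R\le1/200$. From then on the same $R$ remains good, and (17) gives the stated rate. Every Nash equilibrium is a stabilizing fixed point of the iteration, so it equals the linear one. ∎

## 6 Conclusions and Outlook

In a symmetric network with memoryless local feedback and long-run average costs, restricting to linear gains costs a team nothing. For selfish players the restriction can hide strict equilibria that are arbitrarily worse for everyone than no control. Symmetry and stability alone therefore do not make selfish optimization over nonlinear controllers safe. Diagonal dominance by a factor of 22 removes these equilibria at every network size.

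We have not optimized that factor. Whether ordinary strict diagonal dominance, the hypothesis proposed by Jiang et al. (2023) for linear gains, gives uniqueness among nonlinear policies remains open. Other open questions are the smallest number of players that supports a nonlinear equilibrium, the stability of these equilibria under learning, and whether they persist under discounting.

## References

- M. Bardi and F. S. Priuli. Linear-quadratic $N$-person and mean-field games with ergodic cost. *SIAM J. Control Optim.*, 2014.
- T. Başar. A counterexample in linear-quadratic games: existence of nonlinear Nash solutions. *J. Optim. Theory Appl.*, 1974.
- T. Başar and G. J. Olsder. *Dynamic Noncooperative Game Theory*. SIAM, 1998.
- S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.
- A. Bressan and K. T. Nguyen. Stability of feedback solutions for infinite horizon noncooperative differential games. *Dyn. Games Appl.*, 2018.
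- W. Cui, Y. Jiang, and B. Zhang. Reinforcement learning for optimal primary frequency control: a Lyapunov approach. *IEEE Trans. Power Syst.*, 2023.
- A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
- R. S. Ellis and C. M. Newman. Limit theorems for sums of dependent random variables occurring in statistical mechanics. *Z. Wahrsch. Verw. Gebiete*, 1978.
- Y.-C. Ho and K.-C. Chu. Team decision theory and information structures in optimal control problems, Part I. *IEEE Trans. Automat. Control*, 1972.
- C. J. Holland. A new energy characterization of the smallest eigenvalue of the Schrödinger equation. *Comm. Pure Appl. Math.*, 1977.
- Y. Jiang, W. Cui, B. Zhang, and J. Cortés. Equilibria of fully decentralized learning in networked systems. *L4DC*, 2023. arXiv:2305.09002.
- G. M. Lipsa and N. C. Martins. Optimal memoryless control in Gaussian noise: a simple counterexample. *Automatica*, 2011.
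- Y. Lu and T. Li. Linear optimality in the Witsenhausen's counterexample. arXiv:2610.25853, 2026.
- P. Plank and Y. Zhang. Learning distributed equilibria in linear-quadratic stochastic differential games: an $\alpha$-potential approach. arXiv:2602.16555, 2026.
- *Precision and cost of feedback cooling*. arXiv:2508.12875, 2025.
- R. Radner. Team decision problems. *Ann. Math. Statist.*, 1962.
- M. Reed and B. Simon. *Methods of Modern Mathematical Physics IV: Analysis of Operators*. Academic Press, 1978.
- S. Tsutsui and K. Mino. Nonlinear strategies in dynamic duopolistic competition with sticky prices. *J. Econom. Theory*, 1990.
- H. S. Witsenhausen. A counterexample in stochastic optimum control. *SIAM J. Control*, 1968.
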